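# A COMPLETE LINEAR DESCRIPTION FOR (1,2)-SURVIVABLE NETWORKS WHOSE SPECIAL OFFICES ARE HOMED ON A HUB

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grötschel, Monma, and Stoer obtained their lifted two-cover inequalities by adapting Edmonds's blossom inequalities to networks with ordinary (type 1) offices. This paper asks whether Edmonds's completeness theorem survives the adaptation. We consider arbitrary graphs with node types 1 and 2, and the face of the 2ECON polytope on which every special office already has a link to a common hub. Without ordinary offices this face is an edge cover polytope. With them the answer is no, and we determine exactly what is missing. The face is completely described by the trivial inequalities and one new class, the graded two-cover inequalities. It has an exact extended formulation that can be separated by minimum cut computations. On this face, for nonnegative costs, the partition and lifted two-cover inequalities yield at least 3/4 of the optimum, and this constant is best possible. Some facets need coefficients exponential in the number of nodes.

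**Key words.** network design, network survivability, edge covers, spanning trees, polyhedral combinatorics

**AMS(MOS) subject classifications.** 05C40, 90C27, 90C57

## 1. Introduction.

A survivable network is seldom built from nothing. Often each important office already has one link to a central hub, and the planner has two tasks. Every important office must be given a second route, and the offices not yet served must be connected. The tasks interact, because a cable laid to reach a new office can become part of a second route. Taken alone, the first task is an edge cover problem and the second is a spanning tree problem. We study the polytope of the two together.

We use the model of Grötschel, Monma, and Stoer [GMS]. Graphs are loopless and may have parallel edges. For a node set $S$, let $\delta(S)$ be the set of edges leaving $S$ and $E(S)$ the set of edges inside $S$. Let $G/S$ be the graph with $S$ contracted, and let $[S:S']$ be the set of edges between $S$ and $S'$. We write $x(F):=\sum_{e\in F}x_e$.

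Each node $v$ has a type $r_v$, and throughout this paper $r_v\in\{1,2\}$. Nodes of type 2 are **special** and nodes of type 1 are **ordinary**. The polytope 2ECON$(G;r)$ is the convex hull of the incidence vectors $\chi^F$ of those edge sets $F$ that contain $\min\{r_u,r_v\}$ edge-disjoint $[u,v]$-paths for all distinct nodes $u,v$.

Two classes of valid inequalities from [GMS] concern us. Let $W_0,\dots,W_p$, $p\ge1$, be a partition of the nodes into nonempty classes, and let $\delta(W_0,\dots,W_p)$ be the set of edges between different classes. Call a class special if it contains a special node. The **partition inequality**, which is a cut inequality when $p=1$, is

$$x(\delta(W_0,\dots,W_p))\ge\begin{cases}p+1&\text{if at least two classes are special,}\\ p&\text{otherwise.}\end{cases}\tag{1.1}$$

Now let $p\geq3$, and let $T\subseteq\delta(W_0)$ be an odd set of at least three edges, the **teeth**. Suppose that each of $W_1,\dots,W_p$ meets at most two teeth, and none unless it is special. The **lifted two-cover inequality** is

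$$x(\delta(W_0,\dots,W_p)\setminus T)\ge p-\lfloor |T|/2\rfloor.\tag{1.2}$$

In [GMS, §7] these inequalities are derived from the blossom inequalities of Edmonds [E1], which describe their polytope completely. Ordinary nodes are then inserted by a lifting lemma. Under suitable conditions the lifting preserves facets. Does it also preserve completeness?

To isolate this question we take the teeth to be installed already. Let $G=(V,E)$ be the graph of possible new links, let $h\in V$ be the **hub**, and put $N:=V\setminus\{h\}$. The special nodes are $h$ and the nodes of a set $K\subseteq N$. Let $G^+$ arise from $G$ by adding a new edge $th$, a **spoke**, for each $t\in K$. We study the face on which all spokes are present, and its dominant:

$$\mathrm{HUB}(G;K):=\{x\in\mathbb R^E\mid (x,\mathbf 1)\in 2\mathrm{ECON}(G^+;r)\},\qquad \mathrm{DOM}(G;K):=\mathrm{HUB}(G;K)+\mathbb R^E_+.$$

Put $k(S):=|S\cap K|$. A set $F\subseteq E$ completes the spokes to a survivable network exactly when the result is connected and no spoke is a bridge. Equivalently,

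$$\text{every component of }(V,F)\text{ contains }h\text{ or has a node set }S\text{ with }k(S)\ge2.\tag{1.3}$$

We call such sets **feasible**, and write $\mathrm{opt}(c)$ for the minimum cost of a feasible set. Supersets of feasible sets are feasible, so $\mathrm{HUB}=\mathrm{DOM}\cap[0,1]^E$.

Let $\mathrm{REL}(G;K)$ be the set of $x\in[0,1]^E$ for which $(x,\mathbf 1)$ satisfies all inequalities (1.1) and (1.2) of $G^+$. Call a partition **admissible** if $h\in W_0$ and $k(W_i)\le1$ for $i\ge1$. For each admissible partition, the points of REL satisfy

$$x(\delta(W_0,\dots,W_p))\ge p-\lfloor\tau/2\rfloor,\qquad\text{where }\tau:=k(V\setminus W_0).\tag{1.4}$$

For $\tau\le1$ this is (1.1). For odd $\tau\ge3$ it is (1.2) with spokes as teeth. For even $\tau\ge 2$ it follows by moving one special class into $W_0$.

The inequalities (1.4) and $0\le x\le1$ describe HUB in two extreme cases. If $K=N$, the feasible sets are the edge sets covering $N$, and completeness is a form of Edmonds's theorem. If $|K|\le1$, they are the connected spanning subgraphs, and completeness goes back to Fulkerson [Ful]; see also [GM]. Our question concerns everything in between.

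The complete descriptions of 2ECON polytopes known to us restrict the graph. They cover series-parallel graphs [M], Halin graphs [BM], and generalizations of wheels [MP], all without ordinary nodes, and certain series-parallel instances with ordinary nodes [DKM]. On arbitrary graphs, the closest result is that of Fiorini, Groß, Könemann, and Sanità [FGKS]. They show that blossom-type cuts describe the augmentation of an installed tree by up-links and cross-links. Their tree need not be a star, but it must contain every node.

If the nodes outside $K\cup\{h\}$ need not be connected at all, one obtains a version of the terminal backup problem [AK]. Fukunaga [Fuk] rounds its cut relaxation within a factor 4/3. That bound does not extend to ordinary nodes, since the cut relaxation already loses a factor approaching 2 on spanning trees. Spanning forests with exactly two special nodes in each tree occur in Lovász's reduction of path packing to matroid parity [L]. One can therefore optimize over them by the algorithm of Iwata and Kobayashi [IK], which works without a linear description. A different common generalization of matchings and trees is due to Giles [Gi]. We know of no earlier description of HUB, and of no place where the question above is raised.

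In §§2 and 3 we assume that

$$\text{every node of }N\text{ is joined to }h\text{ by an edge of }E.\tag{1.5}$$

This loses nothing. One may add the missing edges and afterwards set their variables to zero, which reduces the polyhedra and the systems below to those of the original graph.

In §2 we give an exact extended formulation of DOM. In §3 we introduce the graded two-cover inequalities and prove that, with the trivial inequalities, they describe HUB for every $G$ and $K$. In §4 we show that the worst-case ratio between the optima over HUB and REL, for nonnegative costs, is exactly 4/3. In §5 we prove that some facets have exponentially large coefficients. Algorithmic consequences are given in §6.

## 2. An extended formulation.

We will contract node sets. In this section we therefore allow an arbitrary number $k_v\in\mathbb Z_+$ of spokes at each $v\in N$, and put $k(S):=\sum_{v\in S}k_v$. Feasibility is still defined by (1.3), and DOM is the dominant of the convex hull of the feasible sets.

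Think of a feasible forest as a system of paths joining pairs of spokes, with trees growing out of these paths and out of the hub. We use variables $y\in\mathbb R^E$ for the paths and $s\in\mathbb R^N$ for the unused spokes. For the trees we replace each edge $e$ by two opposite arcs $e',e''$ with variables $q_{e'},q_{e''}$. Let $\delta^-(S)$ be the set of arcs entering $S$. The **load** of $S\subseteq N$ is

$$\psi(S):=y(\delta(S))+k(S)-s(S).$$

Consider the system

$$\begin{array}{rll}
\text{(i)}& y_e+q_{e'}+q_{e''}\le x_e&\text{for all }e\in E;\\
\text{(ii)}& y(\delta(H))+s(H)\ge1&\text{for all }H\subseteq N\text{ with }k(H)\text{ odd};\\
\text{(iii)}& \psi(S)+2q(\delta^-(S))\ge2&\text{for all }\emptyset\ne S\subseteq N;\\
\text{(iv)}& y,s,q\ge0.
\end{array}\tag{2.1}$$

Constraints (ii) are odd cut constraints of matching theory, and (iii) are modeled on the cut constraints for arborescences [E2]. The next theorem says that nothing more is needed when the two are combined.

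THEOREM 2.2. *A vector $x$ lies in* DOM *if and only if there are $y,s,q$ satisfying* (2.1).

We begin with the easy direction, in a sharper form needed in §3.

LEMMA 2.3. *Let $F$ be a feasible forest and $x=\chi^F$. Then* (2.1) *has a solution in which* (i) *holds with equality, and in which* (iii) *is tight for $S$ exactly when $|F\cap E(S)|=|S|-1$.*

*Proof.* Orient the tree containing $h$ away from $h$. In each other tree choose two spokes, take the path of $F$ between their endnodes, and orient the remaining edges away from that path. The path may be a single node, which then counts as both of its ends. Let $y$ be the incidence vector of the paths and $q$ that of the oriented edges. Let $s_v$ be $k_v$ minus the number of path ends at $v$. Then (i) holds with equality.

If $k(H)$ is odd and $s(H)=0$, then $H$ contains an odd number of path ends, so some path leaves $H$. This gives (ii).

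The load $\psi(S)$ counts the path edges leaving $S$ and the path ends in $S$. It is at least 2 if $S$ meets a path. Otherwise it is 0 and some oriented edge enters $S$. This gives (iii), with equality for singletons. Adding the equations for the nodes of $S$ gives

$$\psi(S)+2q(\delta^-(S))+2|F\cap E(S)|=2|S|,$$

which proves the last assertion. □

For the converse, fix costs $c>0$. For $\theta\ge0$ let $\mathcal C_\theta$ consist of the node sets of those components of $(V,\{e\mid c_e\le\theta\})$ that avoid $h$. These sets are the **clusters**. By (1.5), $\mathcal C_\theta$ is empty for large $\theta$. For $y,s\ge0$ define $\varphi(S):=\max\{0,1-\psi(S)/2\}$ and

$$\Phi(y,s):=c^Ty+\int_0^\infty\sum_{S\in\mathcal C_\theta}\varphi(S)\,d\theta.\tag{2.4}$$

This function is nonnegative, convex, and piecewise linear. We use two elementary facts, the second of which follows from Kruskal's algorithm.

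(2.5)(a) If $S\in\mathcal C_\theta$ and $e\in\delta(S)$, then $\theta<c_e$.

(2.5)(b) Suppose the edges of cost at most $\theta$ divide the nodes of a connected graph into $j(\theta)$ components. Then a minimum spanning tree costs $\int_0^\infty(j(\theta)-1)\,d\theta$.

Let $J$ be the polyhedron of all $(y,s)\ge0$ satisfying (2.1)(ii). Call $(y,s)\ge0$ **even** if it is integral and $\psi(\{v\})$ is even for all $v\in N$. Our aim is to show that $\Phi\ge\mathrm{opt}(c)$ on $J$.

LEMMA 2.6. *If $(y,s)$ is even, then $\Phi(y,s)\ge\mathrm{opt}(c)$.*

*Proof.* Among the even points with no larger value of $\Phi$, pass to one that minimizes $y(E)$. Let $Y$ be the support of $y$.

Suppose that $e=uv\in Y$ and $s_v>0$. Decrease $y_e$ and $s_v$ by 1 and, if $u\ne h$, increase $s_u$ by 1. The load of a set containing $u$ but not $v$ drops by 2, and all other loads are unchanged. So the new point is even. By (2.5)(a) the integral in (2.4) grows by at most $c_e$, while $c^Ty$ drops by $c_e$. This contradicts our choice. Hence $s$ vanishes at all endnodes of $Y$.

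Let $C\subseteq N$ be the node set of a component of $(V,Y)$ with at least one edge. Then $\sum_{v\in C}\psi(\{v\})=2y(E(C))+k(C)$, so $k(C)$ is even. If $k(C)=0$, setting $y$ to zero on $E(C)$ gives another even point. This does not increase $\Phi$: a unit decrease of $y_e$ raises the integrand by at most $\frac12+\frac12$, and only for $\theta<c_e$. By our choice, therefore, $k(C)\ge2$.

Let $R$ consist of $h$, the endnodes of $Y$, and the nodes with $k_v\ge2$. Let $B$ be a minimum spanning tree of $G/R$. Then $Y\cup B$ is feasible. For $v\notin R$ the load $k_v-s_v$ is even and at most 1, hence at most 0. So $\varphi(S)\ge1$ for every cluster $S$ disjoint from $R$. By (2.5)(b), $c(B)$ is at most the integral in (2.4), and thus $c(Y\cup B)\le\Phi(y,s)$. □

Put $\beta_v:=\min\{c_e\mid e\in\delta(v)\}$. Keeping only the singleton clusters in (2.4) gives the function

$$\Phi_0(y,s):=c^Ty+\sum_{v\in N}\beta_v\,\varphi(\{v\}).$$

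LEMMA 2.7. *The minimum of $\Phi_0$ over $J$ is attained at an even point.*

*Proof.* We use the following theorem of Edmonds and Johnson [EJ]; see [Sch, Chap. 36]. Let $M$ be an integral matrix in which the absolute values in each column sum to at most 2, and let $b$ be integral. Then the convex hull of the integral solutions of $M\xi=b$, $\xi\ge0$ is obtained by adding, for each row set $H$ with $b(H)$ odd, the inequality $\sum_j\xi_j\ge1$. Here $j$ ranges over the columns with $\sum_{v\in H}|M_{vj}|=1$.

Apply this to the system

$$y(\delta(v))-s_v+2g_v-2g'_v=2-k_v\quad(v\in N),\qquad y,s,g,g'\ge0.$$

The added inequalities are exactly (2.1)(ii). For given $(y,s)$, the least possible value of $g_v$ is $\varphi(\{v\})$. Minimizing $\Phi_0$ over $J$ thus amounts to minimizing $c^Ty+\beta^Tg$ over this convex hull. The minimum is attained at an integral solution, and its part $(y,s)$ is even. □

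The larger clusters are handled by contraction.

LEMMA 2.8. *Let $(y,s)\in J$, and let $S$ be a cluster with $\psi(S)\le2$. Contract $S$ to a node $\sigma$, put $\hat k_\sigma:=k(S)$ and $\hat s_\sigma:=s(S)$, and keep the data on all other nodes and on the remaining edges. Then $(\hat y,\hat s)\in\hat J$ and*

$$\Phi(y,s)\ge\hat\Phi(\hat y,\hat s)+\mathrm{mst}(S),$$

*where hats refer to $G/S$ and $\mathrm{mst}(S)$ is the cost of a minimum spanning tree of $(S,E(S))$.*

*Proof.* Each odd cut constraint of $\hat J$ is one of $J$, so $(\hat y,\hat s)\in\hat J$.

Let $\alpha$ be the least $\theta$ with $S\in\mathcal C_\theta$. For $\theta\ge\alpha$ the integrands of $\Phi$ and $\hat\Phi$ agree. For $\theta<\alpha$ the set $S$ is a union of members $S_1,\dots,S_j$ of $\mathcal C_\theta$. In $G/S$ these are replaced by the one cluster $\{\sigma\}$, of load $\psi(S)$, and the other members are unchanged.

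Let $E_\theta:=\{e\in E(S)\mid c_e>\theta\}$. By (2.5)(a), $\sum_i\psi(S_i)\le\psi(S)+2y(E_\theta)$. Therefore

$$y(E_\theta)+\sum_{i=1}^j\varphi(S_i)\ \ge\ j-\frac{\psi(S)}2\ =\ (j-1)+\varphi(S),$$

where the equation uses $\psi(S)\le2$. Now integrate over $0\le\theta<\alpha$. The term $y(E_\theta)$ contributes at most $\sum_{e\in E(S)}c_ey_e$. The term $j-1$ contributes $\mathrm{mst}(S)$ by (2.5)(b). □

*Proof of Theorem* 2.2. Every feasible set contains a feasible forest. So by Lemma 2.3 and convexity, every $x\in\mathrm{DOM}$ extends to a solution of (2.1).

Next we show by induction on $|V|$ that $\min_J\Phi\ge\mathrm{opt}(c)$. The minimum exists by linear programming. Call a cluster **large** if it has at least two nodes.

Suppose first that at some minimizer of $\Phi$ a large cluster $S$ has load at most 2. By Lemma 2.8 and induction, $\min_J\Phi$ is at least the optimum for $G/S$ plus $\mathrm{mst}(S)$. This is at least $\mathrm{opt}(c)$, because a feasible set of $G/S$ together with a spanning tree of $S$ is feasible in $G$.

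Otherwise, all large clusters have load greater than 2 at every minimizer. Let $\xi$ be a minimizer of $\Phi$, and let $\eta$ be an even minimizer of $\Phi_0$. Note that $\Phi=\Phi_0$ wherever all large clusters have load at least 2. By convexity,

$$\Phi_0\le\Phi_0(\xi)=\Phi(\xi)\quad\text{on the segment from }\xi\text{ to }\eta.$$

If the load of some large cluster reached 2 on this segment, the first point where that happens would minimize $\Phi$, contrary to our assumption. Hence $\Phi(\eta)=\Phi_0(\eta)\le\Phi(\xi)$, and Lemma 2.6 completes the induction.

Finally, let $(x,y,s,q)$ satisfy (2.1). By (iii) and (iv), $\varphi(S)\le q(\delta^-(S))$. An arc belonging to the edge $e$ enters at most one member of $\mathcal C_\theta$, and does so only if $\theta<c_e$. With (i) this gives

$$c^Tx\ge\Phi(y,s)\ge\mathrm{opt}(c).$$

So $c^Tx\ge\mathrm{opt}(c)$ for all $c>0$, and by continuity for all $c\ge0$. Hence $x\in\mathrm{DOM}$. □

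## 3. Graded two-cover inequalities.

We return to $k(S)=|S\cap K|$ and to the original variables. In a lifted two-cover inequality the classes $W_1,\dots,W_p$ form a single handle and are all treated alike. We now allow many handles and give each class its own grade.

DEFINITION 3.1. Let $W_0,\dots,W_p$ be an admissible partition. Put $I:=\{1,\dots,p\}$ and $k_i:=k(W_i)$ for $i\in I$. A **handle** is a set $H\subseteq I$ for which $k(H):=\sum_{i\in H}k_i$ is odd. Give each handle a weight $z_H\ge0$, and for $0\le i,j\le p$ set

$$D_i:=\sum_{H\ni i}z_H,\qquad d_{ij}:=\sum_{H:\ |H\cap\{i,j\}|=1}z_H\quad(i\neq j).$$

Choose **grades** $w_i\ge D_i$ for $i\in I$, and put $w_0:=0$. The **graded two-cover inequality** is

$$\sum_{0\le i<j\le p}\max\{2w_i,\ 2w_j,\ w_i+w_j+d_{ij}\}\;x([W_i:W_j])\ \ge\ \sum_{i\in I}(2-k_i)w_i+\sum_Hz_H.\tag{3.2}$$

To recover (1.4), take $w_i=\frac12$ for all $i\in I$. Give $I$ the weight $\frac12$ if it is a handle, and give all other handles the weight 0.

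THEOREM 3.3. *Every graded two-cover inequality is valid for* $\mathrm{DOM}(G;K)$.

*Proof.* Add $w_i$ times (2.1)(iii) for each $W_i$, $i\in I$, and $z_H$ times (2.1)(ii) for each set $\bigcup_{i\in H}W_i$. The constant terms give the right-hand side of (3.2). For $e\in[W_i:W_j]$, the variable $y_e$ receives the coefficient $w_i+w_j+d_{ij}$, and the two arcs of $e$ receive $2w_i$ and $2w_j$. For $v\in W_i$, the variable $s_v$ receives $D_i-w_i\le0$. Now apply (i) and (iv). □

*Remark* 3.4. The new inequalities can be used without installed spokes. In any 2ECON instance with types 1 and 2, take a partition with $W_0$ special. Choose teeth $T\subseteq\delta(W_0)$ so that each other class meets at most one tooth, and none unless it is special. Let $k_i$ be the number of teeth at $W_i$. After the classes are contracted and $T$ is deleted, every survivable network satisfies (1.3). So (3.2), with the teeth omitted from its left-hand side, is valid for the whole 2ECON polytope.

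We can now prove the main result.

THEOREM 3.5. *For every $G$ and $K$, the polyhedron $\mathrm{DOM}(G;K)$ is described by $x\ge0$ and the graded two-cover inequalities. Adding $x\le1$ gives a description of $\mathrm{HUB}(G;K)$.*

*Proof.* Under (1.5), DOM is full-dimensional. Let $c^Tx\ge\gamma$ define a facet of DOM that is not given by a nonnegativity constraint. Then $c\ge0$ and $\gamma=\mathrm{opt}(c)>0$. Call a feasible set **tight** if it costs $\gamma$. The facet consists of the convex combinations of tight sets plus nonnegative vectors supported on the edges of cost zero. In particular, every edge $e$ with $c_e>0$ lies in a tight set, since otherwise the facet would lie in $\{x_e=0\}$.

Let $W_0\ni h,W_1,\dots,W_p$ be the node sets of the components of $(V,\{e\mid c_e=0\})$. Since $\gamma>0$, we have $p\ge1$. This partition is admissible. To see this, let $i\ge1$, let $e$ be an edge between $W_i$ and $h$, and let $F$ be a tight set containing $e$. If $k(W_i)\ge2$, then deleting $e$ from $F$ and adding all edges of cost zero gives a cheaper feasible set, a contradiction.

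Contract the classes to obtain a graph $\hat G=(\{0\}\cup I,\hat E)$ with hub 0. Its costs are positive and its optimum is still $\gamma$. Apply Theorem 2.2 and linear programming duality to $\hat G$. We obtain multipliers $z_H\ge0$ for (2.1)(ii) and $\mu_S\ge0$ for (2.1)(iii) such that

$$\begin{array}{ll}
\displaystyle\sum_{S:\,e\in\delta(S)}\mu_S+\sum_{H:\,e\in\delta(H)}z_H\le c_e&\text{for all }e\in\hat E,\\[3mm]
\displaystyle 2\sum_{S:\,\vec e\in\delta^-(S)}\mu_S\le c_e&\text{for all }e\in\hat E,\ \vec e\in\{e',e''\},\\[3mm]
\displaystyle\sum_{H\ni i}z_H\le\sum_{S\ni i}\mu_S&\text{for all }i\in I,\\[3mm]
\displaystyle\sum_S(2-k(S))\mu_S+\sum_Hz_H=\gamma.
\end{array}\tag{3.6}$$

We claim that $\mu_S=0$ whenever $|S|\ge2$. Suppose that $\mu_S>0$ for such a set. For every tight $F$, the set $F\cap\hat E$ is optimal in $\hat G$, and it is a forest because the costs are positive. The solution assigned to it by Lemma 2.3 is optimal for the linear program. By complementary slackness, $|F\cap\hat E(S)|=|S|-1$.

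Thus the whole facet satisfies $x(\hat E(S))=|S|-1$. This equation is nontrivial, so it is a nonzero multiple of $c^Tx=\gamma$. But an edge between $W_1$ and $h$ has positive cost and is not in $\hat E(S)$. This contradiction proves the claim.

Put $w_i:=\mu_{\{i\}}$. The third line of (3.6) says that $w_i\ge D_i$, so $w$ and $z$ define a graded two-cover inequality $a^Tx\ge b$. The first two lines give $a\le c$, and the last gives $b=\gamma$. Hence $c^Tx\ge\gamma$ follows from $a^Tx\ge b$ and $x\ge0$. □

## 4. The strength of the lifted two-cover inequalities.

With a complete description we can measure how much is lost by using only the inequalities of [GMS]. We use the worst-case comparison that Goemans [Go] introduced for the traveling salesman problem.

THEOREM 4.1. *If $x\ge0$ satisfies all inequalities* (1.4), *then $\frac43x\in\mathrm{DOM}(G;K)$. In particular, $c^Tx\ge\frac34\,\mathrm{opt}(c)$ for all $c\ge0$ and all $x\in\mathrm{REL}(G;K)$.*

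*Proof.* By Theorem 3.5 it suffices to prove $a^Tx\ge\frac34b$ for each graded two-cover inequality $a^Tx\ge b$. Put

$$A:=\sum_{i\in I:\,k_i=0}w_i,\qquad B:=\sum_{i\in I:\,k_i=1}w_i,\qquad Z:=\sum_Hz_H.$$

Then $b=2A+B+Z$. Every handle contains an index with $k_i=1$, and $w_i\ge D_i$, so $Z\le B$.

For $X\subseteq I$, merge the classes outside $X$ into $W_0$. Then (1.4) reads

$$2\,x\Big(\bigcup_{i\in X}\delta(W_i)\Big)\ \ge\ \sum_{i\in X}(2-k_i)+\begin{cases}1&\text{if }k(X)\text{ is odd,}\\0&\text{otherwise.}\end{cases}\tag{4.2}$$

We combine these inequalities in two ways.

First, integrate (4.2) for $X=\{i\mid w_i>\theta\}$ over $\theta\ge0$. The edges of $[W_i:W_j]$ receive the coefficient $2\max\{w_i,w_j\}$. Hence $a^Tx\ge2A+B$.

Second, add $z_H$ times (4.2) for each handle $H$, and $w_i-D_i$ times the inequality $x(\delta(W_i))\ge1$ for each $i\in I$. The latter is (1.4) with $p=1$. The edges of $[W_i:W_j]$ receive the coefficient

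$$(D_i+D_j+d_{ij})+(w_i-D_i)+(w_j-D_j)=w_i+w_j+d_{ij}.$$

The right-hand side is $\sum_i(2-k_i)D_i+Z+\sum_i(w_i-D_i)$, which is at least $A+B+Z$. Hence $a^Tx\ge A+B+Z$.

Averaging the two bounds and using $Z\le B$, we obtain

$$a^Tx\ \ge\ \tfrac32A+B+\tfrac12Z\ \ge\ \tfrac34(2A+B+Z).\qquad\square$$

The constant cannot be improved, even though REL allows teeth that are not spokes and handles that contain the hub.

THEOREM 4.3. *For every $m\ge2$ there is an instance with $3m+1$ nodes and costs in $\{1,2\}$ such that $\mathrm{opt}(c)=4m$ and* REL *contains a point of cost $3m+1$.*

*Proof.* Take $m$ ordinary nodes and $|K|=2m$. Let $E$ contain an edge of cost 1 from each $t\in K$ to $h$, parallel to its spoke. Let it also contain an edge of cost 2 from each $t\in K$ to each ordinary node.

Partition $V$ into singletons. Give each ordinary node the grade 1. Give each $t\in K$ the grade $\frac12$, and give the handle $\{t\}$ the weight $\frac12$. Then (3.2) reads $c^Tx\ge4m$. Equality is attained by all edges of cost 1 together with one edge at each ordinary node.

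Define $x_e:=\frac12$ on the edges of cost 1, and $x_e:=(2m+1)/(4m^2)$ on the edges of cost 2. The latter value lies between $\frac1{2m}$ and $\frac12$. Each ordinary node has $x$-degree $1+\frac1{2m}$, and $c^Tx=3m+1$. Extend $x$ by 1 on the spokes.

Consider any partition of $V$ into $p+1$ classes. Let $X$ be the total $x$-value of the edges of $G^+$ between classes, and let $\tau$ be the number of nodes of $K$ outside the class of $h$. We claim that

$$X\ge p\quad\text{if }\tau=0,\qquad X\ge p+\frac{\tau+1}2\quad\text{if }\tau\ge1.\tag{4.4}$$

Let $o$ be the number of classes that are not special. The edges at $h$ contribute $\frac32\tau$ to $X$, and the edges of cost 2 contribute at least $o$.

If $K$ lies within one class, then either $\tau=0$ and $p=o$, or $\tau=2m$ and $p=o+1$. In both cases (4.4) follows.

If $K$ meets two or more classes, every ordinary node has an edge leaving its class. Choose one node from each nonspecial class; all edges at these nodes leave their classes. So the edges of cost 2 contribute at least

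$$o\Big(1+\frac1{2m}\Big)+\frac{m-o}{2m}=o+\frac12.$$

Since $p\le o+\tau$, (4.4) follows again.

The inequalities (1.1) are immediate from (4.4). In an inequality (1.2) at least two classes are special, so $\tau\ge1$. At most $\tau$ teeth are spokes, and the others have value at most $\frac12$. Thus $x(T)\le(|T|+\tau)/2$, and (4.4) gives $X-x(T)\ge p-(|T|-1)/2$. Hence $x\in\mathrm{REL}$. □

## 5. Facets with large coefficients.

The inequality used in Theorem 4.3 has coefficients 1 and 2 only. One might hope that a few grades always suffice. They do not, because nested handles can force the differences between grades to double repeatedly.

THEOREM 5.1. *Let $n\ge1$, and let $G$ be the complete graph on $7n+6$ nodes. For a suitable set $K$, the polytope $\mathrm{HUB}(G;K)$ is full-dimensional and has a facet such that every integral inequality $f^Tx\ge f_0$ defining it has a coefficient of at least $2^n$.*

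*Proof.* The polytope is full-dimensional because $E$ and all sets $E\setminus\{e\}$ are feasible.

Divide $N$ into levels $0,\dots,n$. Level $i$ consists of three ordinary nodes $u_i^-,u_i^0,u_i^+$ and a set $K_i$ of special nodes. Take $|K_0|=|K_n|=3$ and $|K_i|=4$ otherwise.

We define a graded two-cover inequality $a^Tx\ge b$ on the partition into singletons. For $1\le i\le n$, the union $H_i$ of the levels $i,\dots,n$ is a handle, and we give it the weight $2^{i-1}$. Each handle $\{t\}$, $t\in K$, gets the weight $2^n$. All other handles get the weight 0. With $M:=2^{n+1}$, the grades are

$$w(t)=w(u_i^0)=M\quad(t\in K),\qquad w(u_i^\pm)=M\pm2^i.$$

Then $w_v\ge D_v$ for all $v\in N$, and consequently $a_{vh}=2w_v$.

Call an edge $uv$ within $N$ **flat** if $d_{uv}\ge|w_u-w_v|$, so that $a_{uv}=w_u+w_v+d_{uv}$. Every edge within $N$ that meets $K$ is flat. For $1\le i\le n$ consider the path

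$$P_i:\quad u_i^-,\ u_{i-1}^-,\ u_i^0,\ u_{i-1}^+,\ u_i^+.$$

If $v$ directly follows $u$ on $P_i$, then $w_v-w_u=2^{i-1}=d_{uv}$. So $uv$ is flat, and $a_{uv}=2w_v=a_{vh}$.

We next construct feasible sets with $a(F)=b$; call these tight. Take node-disjoint paths of flat edges that pair up the nodes of $K$ and together contain exactly one edge of each $\delta(H_i)$. Join every ordinary node not on these paths directly to $h$. The resulting set $F$ is feasible. In $a(F)$, the grade of each ordinary node is counted twice, the grade of each node of $K$ once, and the weight of each handle once. So $F$ is tight.

In particular, we may take as the paths a perfect matching of $K$ with one edge inside each $K_i$ and one edge between each $K_{i-1}$ and $K_i$. We call the resulting sets **basic**. Every edge inside some $K_i$, and every edge between some $K_{i-1}$ and $K_i$, lies in a basic set.

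Let $f\in\mathbb R^E$ take the same value on all tight sets, and put $\omega_v:=f_{vh}/2$ for ordinary $v$. We make three exchanges in basic sets, each of which preserves tightness.

(1) Let $t,t'\in K_i$ be distinct, and let $v$ be an ordinary node of level $i$. Replace $tt'$ and $vh$ by $tv$ and $vt'$. This gives
$$(f_{tv}-\omega_v)+(f_{t'v}-\omega_v)=f_{tt'}.$$
Since $|K_i|\ge3$, these equations determine $f_{tv}-\omega_v$. Its value $\eta_t$ is thus the same for the three choices of $v$.

(2) Fix $t\in K_{i-1}$ and $t'\in K_i$. Let $uv$ be an edge of $P_i$, with $u$ in level $i-1$. Replace $tt'$, $uh$, $vh$ by $tu$, $uv$, $vt'$. This gives
$$f_{uv}-\omega_u-\omega_v=f_{tt'}-\eta_t-\eta_{t'}.$$
So the left-hand side has the same value $L_i$ on all four edges of $P_i$.

(3) Let $v$ directly follow $u$ on $P_i$. Replacing $vh$ by $uv$ gives $f_{uv}=2\omega_v$. With (2), we obtain $\omega_v-\omega_u=L_i$.

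Put $\Delta_i(f):=f_{u_i^+h}-f_{u_i^-h}$. By (3), $\Delta_i(f)=8L_i$ and $\Delta_{i-1}(f)=4L_i$. Therefore

$$\Delta_n(f)=2^n\Delta_0(f).\tag{5.2}$$

The inequality $a^Tx\ge b$ defines a nonempty face. So $a$ is a nonnegative combination of the normal vectors of the facets containing that face, and each of these vectors satisfies (5.2). Since $\Delta_0(a)=4$, one of them, say $f$, has $\Delta_0(f)\ne0$.

By (5.2), $f$ has at least two nonzero entries. So it does not come from a bound $x_e\le1$, and hence $f\ge0$. If $f$ is scaled to be integral, then $|\Delta_n(f)|\ge2^n$. Thus one of $f_{u_n^+h}$, $f_{u_n^-h}$ is at least $2^n$. □

## 6. Algorithmic consequences.

The large coefficients are no obstacle to computation, because the extended formulation avoids them.

COROLLARY 6.1. *Linear optimization and separation over $\mathrm{HUB}(G;K)$ can be done in polynomial time.*

*Proof.* Constraints (2.1)(i), (iv) and $x\le1$ are checked directly. If $s_v$ is read as the capacity of an extra edge $vh$, separating (ii) is a minimum odd cut problem [PR]. The left-hand side of (iii) is a directed cut function with nonnegative capacities plus a sum of node weights. For each $v\in N$, its minimum over $v\in S\subseteq N$ is found by one minimum cut computation. The assertion now follows from Theorem 2.2 and the equivalence of optimization and separation [GLS]. □

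Neither of our two restrictions can simply be dropped from this corollary unless P = NP. With nodes of type 0, the problem contains the Steiner tree problem. With an arbitrary installed tree in place of the star of spokes, it contains the tree augmentation problem, which is NP-hard [FJ].

For general instances with types 1 and 2, Remark 3.4 still supplies cutting planes. We have not tested their effect in a cutting plane code.
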